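# Censorship Resistance without Duplication: Asymptotically Optimal Coded Sub-Blocks for Concurrent Proposers

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockchains with multiple concurrent proposers protect a transaction by letting many proposers include it, and the resulting copies consume throughput. Saraf, Kaklamanis, Wadhwa and Elsheimy ask which fee mechanism handles this trade-off best. We show that, for large blocks, the trade-off comes almost entirely from writing sub-blocks as plain lists.

Suppose $n$ proposers hold arbitrarily overlapping lists of $L$-bit transactions, fixed before a public random seed is drawn, and publish one sub-block each, simultaneously. We require that whenever a group of honest proposers *could* have fit all their transactions into their share of the block by coordinating, all these transactions are included, whatever the others publish. Plain lists meet this requirement only at throughput about $1/n$. We give a polynomial-time code that meets it at throughput $(1-o(1))L/(L+n)$, once sub-blocks and transactions exceed polylogarithmic size, and we prove a matching bound for every scheme. Asymptotically, the price is one bit per proposer per transaction.

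Coding also matters for rational proposers with a shared mempool. With plain lists and any per-transaction fee mechanism, a briber whose target is secret and uniform among a block's worth of comparable transactions pays at most three tips, for every $n$. We give a coded mechanism under which every equilibrium bribery scheme that surely censors its target pays $(1-o(1))n$ times the target's tip in excess of a public reserve. This mechanism has the throughput above. It assumes that the demand above the reserve fits the proposers' lanes and that sub-blocks hold $\omega(n^2)$ transactions.

## 1 Introduction

A single block proposer can exclude any transaction it likes. Systems with multiple concurrent proposers (MCP) divide a block of $B$ transactions into $n$ sub-blocks of $\ell=B/n$ transactions, so that each transaction has several routes into the chain. The hope is that reaching one honest proposer is enough.

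Capacity stands in the way. A proposer does not know which of its transactions the others have received, or which of the others are honest. If it leaves a transaction to them, the transaction may be censored. If it includes everything it holds, the block may consist of $n$ copies of one list.

**The trade-off.** Saraf et al. [1] study this tension for rational proposers. In their simulations, the best of three transaction fee mechanisms (TFMs) has throughput around $0.65$, and the cost of a publicly announced bribe grows linearly in $n$. They ask about wider classes of TFMs, other forms of bribery, and private mempools. Elsheimy et al. [2] prove a related trade-off for Byzantine proposers.

In both models, a sub-block is a list of transactions and the block is the union of the lists. A transaction supported by ten proposers therefore occupies ten slots, although its contents need to reach the chain only once. This suggests a more basic question:

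> *If a sub-block may be an arbitrary string, how much throughput must be given up so that one honest holder suffices for inclusion?*

### 1.1 Main contributions

We answer this question to first order. Our benchmark is a coordinator who knows which proposers are honest and what each holds. A group's lists *fit* if the coordinator can give each transaction to one of its holders, at most $\ell$ per proposer. A scheme is *censorship-proof* if it includes the transactions of every honest group whose lists fit. Proposers move simultaneously, as in [1], and the lists are fixed before the public randomness.

**The optimal throughput.** We construct a censorship-proof scheme with sub-blocks of $(1+o(1))\ell(L+n)$ bits and polynomial-time encoding and decoding (Theorem 9). It tolerates any number of Byzantine proposers, and no proposer needs to know anything about the other lists. We then prove that $(1-o(1))\ell(L+n)$ bits are necessary (Theorem 10). The bounds match when the error tends to zero and $\ell$ and $L$ exceed polylogarithmic thresholds (Corollary 11). For $n=o(L)$, throughput tends to $1$.

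The main difficulty is that neither the overlaps nor the honest group are known when the sub-blocks are written. Our code lets the *decoder* decide afterwards which holder supplies the bandwidth for each transaction. It finds a suitable assignment by a procedure resembling an ascending auction.

**The cost of bribery.** For a shared mempool, we show that the linear growth in [1] relies on the target being known. If the target is secret and uniform among $\Omega(B)$ transactions with comparable tips, every per-transaction TFM on plain lists can be defeated for $O(1)$ tips (Theorem 13). A second coded scheme restores a linear cost against private, conditional and correlated bribes (Theorem 14). It needs a public reserve above which demand fits the proposers' lanes, and it attains the same throughput when $\ell=\omega(n^2)$.

## 2 Related Work

**Censorship resistance and throughput.** Elsheimy et al. [2] show, under the conditions of their model, that deterministic assignment of transactions to proposers either delays censored transactions by $f$ rounds at optimal throughput or loses a factor $f$ in throughput at constant delay. Here $f$ is the number of faults. Their randomized assignments improve on this in expectation.

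The closest use of coding is Sedna [3]. There, a user erasure-codes its own transaction across proposers, and inclusion requires enough honest proposers to publish shares. In our scheme, proposers code across different transactions, and a single honest holder suffices within a group whose lists fit. Garimidi, Neu and Resnick [4] give an MCP consensus protocol that hides proposals until they are committed, which supports the assumption of simultaneous moves.

**Fee mechanisms and bribery.** Fox, Pai and Resnick [5] obtain a censorship cost linear in $n$ by rewarding a sole includer, when all proposers have room for the transaction. Our audit reward follows their idea. Garimidi, Heimbach and Roughgarden [6] study welfare under MCP fee mechanisms. Milionis and Babel [7] show that charging per copy removes duplication in large markets, because served users then route to a single proposer. Stouka, Ma and Thiery [8] and AUCIL [9] study bribery of inclusion-list committees. Our adversary combines private recommendations with payments, as in Monderer and Tennenholtz [10].

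**Distributed compression.** Our coding problem is of Slepian–Wolf type [11]. With unbounded decoding time, rates like ours can be obtained by hashing; see Bauwens and Zimand [12] for a universal theorem and Kosut and Tong [13] for Byzantine senders. The universal data-exchange protocol of Tyagi and Watanabe [14] is interactive and has an exponential decoder. Polynomial-time data exchange [15] assumes that the structure of each party's side information is known.

Set reconciliation [16, 17] is efficient. However, in its multi-party versions [18, 19], *each* message grows with the number of elements not held by everyone. That number can be $B$ here, which loses a factor $n$. Our scheme is at once non-interactive, efficient, Byzantine-tolerant and oblivious to the overlaps. Our lower bound applies even though the decoder need only output a superset of the union.

**Techniques.** We use the syndrome sketch of Dodis et al. [17]. Correcting a cheap membership test with a reconciliation sketch recalls Graphene [20]. Our staggered decoding is inspired by diagonal layering [21] and spatial coupling [22]. The balancing argument adapts proportional allocation [23], and the search for offsets follows the logic of ascending auctions [24].

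## 3 Model and Definitions

There are $n\ge2$ proposers, and $B=n\ell$. A transaction is a nonzero $L$-bit string, where $2^L>4B$. Proposer $j$ holds a set $S_j$ of transactions that it wants included, which we call its *list*. For a group $H\subseteq[n]$, let $S_H=\bigcup_{j\in H}S_j$. Logarithms are binary unless marked otherwise.

**Definition 1 (fit).** The lists of $H$ *fit* if each transaction of $S_H$ can be assigned to a member of $H$ who holds it, with at most $\ell$ transactions per member.

For example, suppose the members share a public pool $P$, and each also holds $p\le\ell$ transactions of its own. The lists fit exactly when $|P|+p|H|\le\ell|H|$. In a congested system, the lists would be the transactions that pay a posted price.

**Definition 2 (scheme and throughput).** In a *scheme*, each proposer computes a sub-block of $\sigma$ bits from its list, public randomness $R$, and private coins. A deterministic decoder maps $R$ and the $n$ sub-blocks to a *block* of at most $2B$ transactions. The *throughput* is $\ell L/\sigma$, the size of $B$ distinct transactions divided by the number of bits published.

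**Definition 3 (censorship-proof).** A scheme is *$\delta$-censorship-proof* if the following holds for every group $H$ and all lists of $H$ that fit and are fixed before $R$ is drawn. Let the members of $H$ follow the scheme, and let the other sub-blocks be arbitrary functions of these lists and $R$. Then the block contains $S_H$ with probability at least $1-\delta$.

The proposers outside $H$ may collude and have unlimited computing power. Since moves are simultaneous, they do not see the private coins of $H$.

**Remark 4 (plain lists).** Call a scheme *plain* if each sub-block spells out a subset of the proposer's list and the block is their union. Let proposer 1 hold a set $U$ of $B$ transactions. For any $a\in U$, the lists fit when everyone else holds $U\setminus\{a\}$. So in a censorship-proof plain scheme, proposer 1 publishes each $a\in U$ with probability at least $1-\delta$. The throughput is then at most $1/((1-\delta)n)$.

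For our economic results we return to the setting of [1]. There is a shared mempool $M$ with exogenous tips $t_a\ge0$. Proposers are risk neutral, do not collude, and move simultaneously. We allow a more general adversary.

**Definition 5 (bribery scheme).** The adversary draws a secret state, which may include its target. It sends each proposer a private message containing a recommended sub-block. It commits to non-negative payments that may depend on the state and on all published sub-blocks. Recommendations may contain transactions outside $M$, whose tips the adversary pays if they enter the block. The scheme is *stable* if following the recommendations is a Bayesian Nash equilibrium. Its *cost* is the adversary's expected expenditure.

This covers the public bribes of [1], since the adversary can sample the equilibrium strategies itself. It also covers bribes paid only upon success.

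## 4 A Coding Algorithm for Overlapping Mempools

We first build a sketch that costs about one bit for each transaction the decoder already knows, and $L$ bits for each new one. We then arrange these sketches so that no honest proposer has to supply too many new transactions. Finally, we show that the resulting size is optimal.

### 4.1 Sketching against Unknown Candidates

**Setup.** For a set $X$ of nonzero elements of $\mathbb F_{2^b}$ and $2d+1<2^b$, the BCH syndrome
$$\mathrm{syn}_d(X)=\Big(\sum_{x\in X}x,\ \sum_{x\in X}x^3,\ \dots,\ \sum_{x\in X}x^{2d-1}\Big)$$
has $db$ bits and satisfies $\mathrm{syn}_d(X\triangle Y)=\mathrm{syn}_d(X)+\mathrm{syn}_d(Y)$. Every $X$ with $|X|\le d$ can be recovered from its syndrome in time polynomial in $d$ and $b$ [17].

We also use two standard hash families based on polynomials. First, $N$-bit strings can be hashed with collision probability $\alpha$, using a seed and an output of $O(\log(N/\alpha))$ bits. Second, a $z$-wise independent function from $b$ bits to $r$ bits has a seed of $O(z(b+r))$ bits.

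**Lemma 6 (sketch).** Let $1\le d\le k\le B$, $0<\eta\le1/4$, $0<\delta\le1/2$, and $\Lambda=\log(BL/(\eta\delta))$. There are polynomial-time algorithms $\mathrm{Sk}$ (randomized) and $\mathrm{Open}$ (deterministic) with the following properties.

1. For a set $A$ of at most $B$ transactions, $\mathrm{Sk}(A)$ has $dL+(1+4\eta)k+O(d\Lambda^2/\eta^4)$ bits.
2. On any string and any set $K$ with $|K|\le k$, $\mathrm{Open}$ returns $\bot$ or a set with at most $d$ elements outside $K$.
3. For every fixed such $A$ and $K$, with probability at least $1-\delta$,
$$\mathrm{Open}(\mathrm{Sk}(A),K)=\begin{cases}A&\text{if }|A\setminus K|\le d,\\ \bot&\text{otherwise.}\end{cases}\tag{1}$$

*Proof.* Let $p_0=\lceil\Lambda/\eta^2\rceil$. Let $G\ge1$ be the smallest power of two with $k/G\le2p_0$, and let $p=\max(p_0,k/G)$. Then $G\le B$, $p\le 2p_0$ and $Gp\le k+p_0$. Put
$$e=\lceil\eta p\rceil,\qquad z=\lceil(1+\eta)p\rceil+e,\qquad r=z+e\le(1+4\eta)p.$$

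*The sketch.* Draw four independent hash functions:

- a fingerprint $\varphi$ from transactions to nonzero strings of $b=O(\Lambda)$ bits, with collision probability at most $\delta/(4B^2)$ and with $2^b>2dz+1$;
- a $z$-wise independent map $g$ from fingerprints to cells in $[G]$;
- a $z$-wise independent map $v$ from fingerprints to $\mathbb F_2^r$;
- a checksum $\chi$ on sets of at most $2B$ transactions, with collision probability at most $\delta$.

The sketch consists of the seeds, the cell sums
$$y_i=\sum_{x\in\varphi(A):\,g(x)=i}v(x)\qquad(i\in[G]),$$
and the values $\mathrm{syn}_{dz}(\varphi(A))$, $\mathrm{syn}_d(A)$ and $\chi(A)$. The cell sums take $Gr\le(1+4\eta)(k+p_0)$ bits, and $\mathrm{syn}_d(A)$ takes $dL$ bits. The rest takes $O(d\Lambda^2/\eta^4)$ bits. This gives property 1.

*Opening.* In each cell $i$, use Gaussian elimination to find a subset of $\varphi(K)\cap g^{-1}(i)$ whose vectors sum to $y_i$, taking the empty set if there is none. Let $\Phi$ be the union of these subsets. Use the first syndrome to correct $\Phi$ in at most $dz$ places, obtaining $\Phi'$. Let $A_0=\{a\in K:\varphi(a)\in\Phi'\}$. Use the second syndrome to correct $A_0$ in at most $d$ places, obtaining $A'$. Return $A'$ if both corrections succeed and the checksum matches, and $\bot$ otherwise. This gives property 2.

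*Case 1: $|A\setminus K|>d$.* Any $A'$ produced differs from $A$ and does not depend on $\chi$. It is rejected with probability at least $1-\delta$.

*Case 2: $|A\setminus K|\le d$.* Since $|A\cup K|\le2B$, the map $\varphi$ is injective on $A\cup K$ except with probability $\delta/2$. Applying Markov's inequality to the number of $e$-subsets in a cell, a given cell receives $z$ or more elements of $\varphi(K)$ with probability at most
$$\binom ke G^{-e}\Big/\binom ze\le\Big(\frac p{z-e}\Big)^e\le(1+\eta)^{-e}.$$
If it receives fewer, their vectors are linearly dependent with probability at most $2^{z-r}=2^{-e}$. Over all cells, these events have total probability at most $2G\cdot2^{-\eta^2p}\le\delta/2$.

Suppose none of these events occurs. In a cell with no fingerprint of $A\setminus K$, the linear system has a unique solution, which is the correct one. There are at most $d$ other cells. Hence $|\Phi\triangle\varphi(A)|\le d(z-1)+d=dz$. It follows that $\Phi'=\varphi(A)$, that $A_0=A\cap K$, and that $A'=A$. ∎

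### 4.2 Staggered Buckets and an Ascending Decoder

**Setup.** Fix $\varepsilon,\delta\in(0,1/2]$, and assume
$$\ell\ \ge\ C\,\varepsilon^{-4}\log^2\!\big(n/(\varepsilon\delta)\big)\tag{2}$$
for a sufficiently large absolute constant $C$. Let $\eta$ be the power of two in $(\varepsilon/40,\varepsilon/20]$. Let $W=\lceil\eta^{-1}\ln(n/\eta)\rceil$, and let $T$ be the power of two in $[W/\eta,2W/\eta)$. Put
$$d=\Big\lceil\frac{(1+6\eta)\ell}{T}\Big\rceil,\qquad\Theta=W\big(\lfloor\log_{1+\eta}n\rfloor+1\big).$$
By (2), we have $T\le\eta\ell$ and $d,\Theta\le\ell$. In particular,
$$(T+W)\,d\le(1+\eta)(1+7\eta)\ell\le(1+9\eta)\ell.\tag{3}$$

The public randomness gives each transaction $a$ a uniform time $\tau_a\in[T]$. For each proposer $j$, it also gives $a$ a *head start* $D_{a,j}\in\{0,\dots,W\}$, with
$$\Pr[D_{a,j}\ge x]=(1-\eta)^x\qquad(x=0,\dots,W).$$
All these variables are independent. The *bucket* of $a$ at proposer $j$ is
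$$u_j(a)=\tau_a-D_{a,j}\in\{1-W,\dots,T\}.$$
The analysis uses independence only across the at most $B$ transactions of $S_H$. So $R$ can be the polynomial-length seed of a $B$-wise independent function.

**The encoder.** For each bucket $u$, proposer $j$ publishes a sketch of
$$A_{j,u}=\{a\in S_j:u_j(a)=u\}.$$
It uses Lemma 6 with private coins, parameters $d$ and $k=nd$, and error $\delta/(2Q)$, where $Q=(n(\Theta+1)+1)\,n(T+W)$.

**The decoder.** The decoder opens buckets in time order, so a transaction is new only in the first bucket where it appears. Ties aside, all its holders are equally likely to be first. They therefore share its bandwidth much as the even-split TFM shares its tip. If a proposer turns out to be overloaded, the decoder delays all of that proposer's buckets by an offset $\theta_j$. This moves part of its load to the other holders.

> **Algorithm 1 (ascending decoder).**
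>
> 1. Set $\theta_j\gets0$ for all $j$. Proposer $j$ is *active* while $\theta_j\le\Theta$.
> 2. Begin a pass: set $K\gets\emptyset$, and $N_j\gets\emptyset$ for all $j$.
> 3. For each pair $(j,u)$ with $j$ active, in lexicographic order of $(u+\theta_j,\,j)$:
>    - Open $j$'s sketch for bucket $u$ against $\{a\in K:u_j(a)=u\}$, obtaining $A$.
>    - If $A\ne\bot$, set $N_j\gets N_j\cup(A\setminus K)$, and then $K\gets K\cup A$.
>    - Say that $j$ *fails* if $A=\bot$, or if $|\{a\in N_j:u_i(a)=u'\}|>d$ for some proposer $i$ and bucket $u'$. In that case set $\theta_j\gets\theta_j+1$ and return to step 2.
> 4. Output $K$.

The second failure condition is a quota. It prevents a Byzantine proposer from flooding someone else's bucket with candidates. At every opening, $K=\bigcup_jN_j$ and each $N_j$ respects its quota. Hence there are at most $nd$ candidates, as Lemma 6 requires.

### 4.3 Correctness of the Decoder

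Fix a group $H$ whose lists fit. Given offsets $\theta$, the *owner* of $a\in S_H$ is the holder $j\in H$ with the lexicographically smallest $(u_j(a)+\theta_j,\,j)$. The owner does not depend on $\tau_a$. Let $O_j(\theta)$ be the set of transactions owned by $j$, and let $\mu_j(\theta)=\mathbb E|O_j(\theta)|$. Raising the offsets of other proposers can only enlarge $O_j$.

We show that good offsets exist, that they are good for almost every $R$, and that the decoder never passes them.

**Lemma 7 (balanced offsets).** There is $\theta^*\in\{0,\dots,\Theta\}^H$, not depending on $R$, with $\mu_j(\theta^*)\le(1+4\eta)\ell$ for all $j\in H$.

*Proof.* Start from $\theta=0$. While some $j$ has $\mu_j(\theta)>(1+4\eta)\ell$, increase $\theta_j$ by one.

*One step removes little load.* Fix $a\in S_j$ and the head starts of its other holders. Then $j$ owns $a$ exactly when $D_{a,j}\ge x$, for some $x\in\mathbb Z\cup\{-\infty\}$. After the step, the condition is $D_{a,j}\ge x+1$. For every $x$,
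$$\Pr[D_{a,j}\ge x+1]\ \ge\ (1-\eta)\Pr[D_{a,j}\ge x]-(1-\eta)^{W+1},$$
where the last term is needed only for $x=W$. We have $(1-\eta)^{W+1}\le\eta/n$ and $|S_j|\le n\ell$. So the load of $j$ after the step is at least
$$(1-\eta)(1+4\eta)\ell-\eta\ell\ \ge\ (1+\eta)\ell.$$
Steps by other proposers do not lower it. Thus, throughout the process, $\theta_j>0$ implies $\mu_j(\theta)\ge(1+\eta)\ell$.

*The offsets stay bounded.* At any moment, let $J_r=\{j\in H:\theta_j>rW\}$ for $r\ge0$. Suppose $j\in J_{r+1}$ owns $a$ and $i\in H$ holds $a$. Since $|u_i(a)-u_j(a)|\le W$, we get $\theta_i\ge\theta_j-W$, and so $i\in J_r$. Because the lists fit, at most $\ell|J_r|$ transactions of $S_H$ have all their holders from $H$ inside $J_r$. Therefore
$$(1+\eta)\ell\,|J_{r+1}|\ \le\sum_{j\in J_{r+1}}\mu_j(\theta)\ \le\ \ell\,|J_r|.$$
This gives $|J_r|\le n(1+\eta)^{-r}$, so $J_{\Theta/W}$ is empty. No offset ever exceeds $\Theta$, and the process stops at the required $\theta^*$. ∎

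**Lemma 8 (quotas hold).** With probability at least $1-\delta/2$ over $R$, for all $j\in H$, $i\in[n]$ and buckets $u$,
$$|\{a\in O_j(\theta^*):u_i(a)=u\}|\le d.\tag{4}$$

*Proof.* The left side is a sum of independent indicators, one for each $a\in S_j$. Given the head starts of $a$, its owner is determined, and $u_i(a)=u$ has probability at most $1/T$. The mean is therefore at most $(1+4\eta)\ell/T$. Since $d$ is at least $1+\eta$ times this value, the Chernoff bound shows that (4) fails with probability at most $\exp(-\eta^2\ell/(3T))$. There are at most $2n^2T$ triples $(j,i,u)$, and $T=O(\varepsilon^{-2}\log(n/\varepsilon))$. The claim follows from (2) and a union bound. ∎

**Theorem 9 (coded sub-blocks).** Let $\varepsilon,\delta\in(0,1/2]$ and assume (2). The scheme above is $\delta$-censorship-proof, with
$$\sigma\ \le\ (1+\varepsilon)\,\ell\,\Big(L+n+O\big(\varepsilon^{-4}\log^2(BL/\delta)\big)\Big).$$
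Its blocks contain at most $(1+\varepsilon)B$ transactions. Encoding and decoding take time polynomial in $B$ and $L$.

*Proof.* **Size and runtime.** Every pass except the last raises the offset of an active proposer. So there are at most $n(\Theta+1)+1$ passes and at most $Q=\mathrm{poly}(B)$ openings. A sub-block consists of $T+W$ sketches, for which $\Lambda=O(\log(BL/\delta))$. Lemma 6 and (3) give the bound on $\sigma$. In the last pass, the quotas give $|N_j|\le(T+W)d$, so (3) also bounds the block size.

**An ideal execution.** Fix $H$, its lists, a value of $R$ satisfying (4), and the sub-blocks outside $H$. Consider the execution in which each sketch from $H$ opens exactly as in (1), while the other sketches are opened by the actual algorithm. This execution does not depend on the private coins of $H$. Its candidate sets are therefore fixed, and Lemma 6 applies to each of its at most $Q$ openings of sketches from $H$. With probability at least $1-\delta/2$, the actual algorithm agrees with (1) on all of them, and then the two executions coincide. It remains to show that the ideal execution outputs all of $S_H$.

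**Invariant.** At all times, $\theta_j\le\theta_j^*$ for every $j\in H$.

This holds initially. Suppose it holds at the start of a pass, so that every member of $H$ is active. It suffices to show that a member $j$ with $\theta_j=\theta_j^*$ does not fail in this pass. For such a member, $O_j(\theta)\subseteq O_j(\theta^*)$.

Suppose the pass reaches $(j,u)$, and let $a\in A_{j,u}$ have an owner $i\ne j$ under $\theta$. The pair $(i,u_i(a))$ came earlier and was opened without failure, so $a\in K$. Hence
$$A_{j,u}\setminus K\ \subseteq\ O_j(\theta)\ \subseteq\ O_j(\theta^*).$$
By (4) with $i=j$, the left side has at most $d$ elements, and the sketch opens. The same inclusion shows that $N_j\subseteq O_j(\theta^*)$ throughout the pass. By (4), $j$ respects every quota. So $j$ does not fail, and the invariant is preserved.

All members of $H$ are thus active in the last pass. That pass opens all their buckets, and so $K\supseteq S_H$. ∎

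The last pass recovers each list $S_j$ with $j\in H$ individually. A TFM can therefore still reward these proposers according to which transactions they supported.

### 4.4 A Matching Lower Bound

Definition 3 does not ask the decoder to learn who holds what, so the $n$ extra bits might seem avoidable. They are not. Any proposer could be the only holder of any one of its transactions, and so its sub-block must record which ones it holds. Let $h_2$ denote the binary entropy function.

**Theorem 10 (lower bound).** Let $0<\delta\le1/2$, $\ell\ge2$ and $2^L\ge3B/\delta$. Every $\delta$-censorship-proof scheme has
$$\sigma\ \ge\ (1-h_2(\delta))\,(\ell-1)\,(L+n-\log B-2)-3\ell.$$
This holds even if all proposers are honest and running time is unlimited.

*Proof.* Let $m=n(\ell-1)$, and let $X=(x_1,\dots,x_m)$ be a uniformly random sequence of distinct transactions. Split it into consecutive parts $U_1,\dots,U_n$ of size $\ell-1$. For each proposer $j$ and each position $i$ outside its part, draw an independent fair bit $Y_{j,i}$. Set
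$$S_j=U_j\cup\{x_i:Y_{j,i}=1\}.$$
These lists fit. Let $Z=(Z_1,\dots,Z_n)$ be the sub-blocks. Then
$$n\sigma\ \ge\ I(Z;X\mid R)+I(Z;Y\mid X,R).\tag{5}$$

*The contents.* The set $U=\{x_1,\dots,x_m\}$ is uniform, with entropy
$$\mathsf H(U)=\log\binom{2^L-1}{m}\ge m(L-1-\log B).$$
With probability at least $1-\delta$, it is one of the at most $2^{2B}$ subsets of the decoded block. Hence $\mathsf H(U\mid Z,R)\le1+2B+\delta\,\mathsf H(U)$. The first term of (5) is therefore at least $(1-\delta)m(L-1-\log B)-2B-1$.

*The holders.* We estimate $Y_{j,i}$ from $(Z_j,X,R)$ as follows. For each $j'\ne j$, encode the list $U_{j'}\setminus\{x_i\}$ with fresh private coins. Decode these sub-blocks together with $Z_j$, and guess $1$ exactly when $x_i$ is in the block.

If $Y_{j,i}=1$, these lists fit: assign $x_i$ to $j$, and every other transaction to the proposer whose part contains it. The guess is then wrong with probability at most $\delta$.

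If $Y_{j,i}=0$, none of the lists involves $x_i$. Given everything used in this decoding, $x_i$ is uniform over $2^L-m\ge2B/\delta$ values. It lies in the block with probability at most $\delta$.

Fano's inequality gives $\mathsf H(Y_{j,i}\mid Z,X,R)\le h_2(\delta)$. The $(n-1)m$ bits of $Y$ are independent of each other and of $(X,R)$. So the second term of (5) is at least $(n-1)m(1-h_2(\delta))$. Add the two bounds, use $\delta\le h_2(\delta)$, and divide by $n$. ∎

**Corollary 11 (optimal throughput).** Suppose that $\delta\to0$, $\ell/\log^2(n/\delta)\to\infty$ and $L/\log^2(B/\delta)\to\infty$. The best throughput of a $\delta$-censorship-proof scheme is
$$\boxed{(1\pm o(1))\,\frac{L}{L+n}}$$
and it is attained in polynomial time.

*Proof.* Apply Theorem 9 with $\varepsilon\to0$ sufficiently slowly, noting that $\log^2(BL/\delta)=o(L)$. Theorem 10 gives the converse. ∎

**Remark 12 (the cutoff must be known in advance).** One might ask for more under congestion: for *every* tip cutoff above which the lists fit, all transactions above that cutoff should be included with probability $1-\delta$. A standard augmented-indexing argument shows that coding cannot provide this.

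Let proposer 1 hold $x_1,\dots,x_B$, with fixed decreasing tips and independent uniform payloads of $L'=L-O(\log B)$ bits. If everyone else holds $x_1,\dots,x_{r-1}$, the lists fit above a cutoff just below the tip of $x_r$. Thus $Z_1$, $R$ and $x_1,\dots,x_{r-1}$ yield a set of at most $2B$ transactions that contains $x_r$ with probability at least $1-\delta$. By the chain rule, $\sigma\ge B((1-\delta)L'-\log B-2)$. In the regime of Corollary 11, the throughput is then at most $(1+o(1))/n$.

## 5 Deriving the Cost of Bribery

We now let every proposer be rational and use the shared mempool of Section 3. We first bound the cost of censorship from above for plain lists, and then from below for a coded mechanism.

### 5.1 Secret Targets against Plain Lists

**Setup.** Each proposer publishes at most $\ell$ transactions from $M$. Let $I_a$ be the set of proposers who include $a$. A TFM is *per-transaction* if proposer $j$ earns $\sum_a\pi_{j,a}(I_a)$, where $0\le\pi_{j,a}\le t_a$ and $\pi_{j,a}(\emptyset)=0$. This covers the duplication-penalizing, even-split and collective TFMs of [1], as well as asymmetric rules.

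**Theorem 13 (secret targets are cheap).** Fix a per-transaction TFM and a nonempty set $\mathcal C\subseteq M$ of transactions with tips at most $t$. There is a stable bribery scheme that draws a uniform target from $\mathcal C$, censors it with probability $1$, and costs at most $3tB/|\mathcal C|$.

*Proof.* The adversary samples $(S_1,\dots,S_n)$ from a mixed Nash equilibrium of the game without bribes. It independently draws the target $c$.

- If $c\in S_j$, it tells $j$ the pair $(S_j,c)$ and pays $t$ for publishing $S_j\setminus\{c\}$.
- Otherwise, it tells $j$ only $S_j$ and pays $2t\ell/|\mathcal C\setminus S_j|$ for publishing $S_j$.

Given $S_j$, the expected payment to $j$ is at most $t\ell/|\mathcal C|+2t\ell/|\mathcal C|$. Summing over $j$ gives the claimed cost.

For stability, fix $j$'s message and a deviation $S'$. Let $\Delta$ be the gain in fees from replacing $S_j$ by $S'$ in the sampled profile. Since $c$ is independent of that profile, the conditional expectation of $\Delta$ is at most $0$. Let $\Delta'$ be the gain in fees from deviating to $S'$ in the recommended profile.

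The two gains differ only in the term for $c$. In $\Delta'$, this term is at most $t$, and it is zero if $c\notin S'$. In $\Delta$, it is at least $-t$, and it is zero if $S'$ and $S_j$ agree on $c$.

If $c\in S_j$, one of these two terms is zero, so $\Delta'-\Delta\le t$. If $c\notin S_j$, then $\Delta'-\Delta\le2t\cdot\mathbf 1[c\in S']$. In this case $j$ regards $c$ as uniform on $\mathcal C\setminus S_j$, so the expectation is at most $2t\ell/|\mathcal C\setminus S_j|$. In both cases, the forfeited bribe covers the gain. ∎

If all tips equal $t$, we may take $\mathcal C=M$. A plain design that carries $\rho B$ distinct transactions can then be censored for at most $3t/\rho$, however many proposers it has.

### 5.2 Audited Lanes

The attack works because a proposer must spend a slot on each guess at the target. A sketch checks all guesses at once.

**Setup.** Each transaction has a *home* proposer, given by a public function of the transaction. There is a public reserve $\lambda\ge0$, and the *margin* of $a$ is $w_a=\max(t_a-\lambda,0)$. We write $t(X)$ and $w(X)$ for the total tip and total margin of a set $X$. We assume:

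> **(A)** Each proposer is home to at most $\ell$ transactions of $M$ with positive margin.

The mempool itself may be arbitrarily large. If homes are assigned by a random hash and at most $(1-\varepsilon)B$ tips exceed $\lambda$, a Chernoff bound shows that (A) fails with probability at most $n\exp(-\varepsilon^2\ell/3)$.

**The mechanism.** Fix an integer $1\le q\le\ell/n$, and let $\gamma=q/(n+q)$. The sub-block of proposer $j$ has two parts:

1. a *lane* $P_j$, which lists at most $\ell$ transactions with home $j$;
2. for each $i\ne j$, an *audit* of lane $i$, which is a sketch from Lemma 6 with $d=q$, $k=\ell$ and error $\delta$.

Every audit of lane $i$ is opened against $P_i$ alone. The auditor *reports* $a$ if $a$ is in the opened set, has home $i$, has positive margin, and is not in $P_i$.

The block consists of the listed and reported transactions, each of which pays its tip. Strings that no user or player has issued as transactions are ignored. The tip of a listed transaction goes to its home. For a reported transaction $a$, the reporters share $\gamma w_a$ equally, and the rest of the tip is burnt.

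Let $A_j$ be the $\ell$ highest-tip transactions of $M$ with home $j$, or all of them if there are fewer. An honest proposer $j$ lists $A_j$. Its audit of lane $i$ is a sketch of the positive-margin transactions of $M$ with home $i$.

**Theorem 14 (linear cost against all stable bribes).** Assume a shared mempool satisfying (A).

1. Without bribes, honest play is a Nash equilibrium, even if proposers can create transactions.
2. Let $w>0$. Suppose that under a stable bribery scheme, with probability at least $s$, some transaction of $M$ with margin at least $w$ is missing from the block. Then the scheme costs at least
$$(1-\delta)\,s\,w\,\frac{nq}{n+q}.$$

*Proof.* **Honest play.** By (A), honest lanes contain all their positive-margin transactions. So a deviating proposer $j$ cannot report any transaction of $M$. Transactions that it creates return at most what they cost. Its utility is therefore at most $t(A_j)$, which honest play attains.

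For the second claim, we compare the fees that proposers collect with what they could secure by deviating. In the recommended profile, let $X$ be the set of positive-margin transactions of $M$ that are not listed. Let $X_0\subseteq X$ be those that are not reported either. Put $F=\sum_jt(A_j)$.

**Fees collected.** The transactions in $(P_j\cap M)\setminus A_j$ can be matched to distinct transactions in $A_j\setminus P_j$. Indeed, if the former set is nonempty, then $|A_j|=\ell\ge|P_j|$. By (A) and the choice of $A_j$, a transaction matched to $a$ has tip at most $\min(t_a,\lambda)$. Hence
$$t(P_j\cap M)\le t(A_j)-w(A_j\setminus P_j).$$
Adding the audit rewards, the proposers together receive from $M$ at most
$$F-w(X)+\gamma\,w(X\setminus X_0)=F-(1-\gamma)w(X)-\gamma\,w(X_0).\tag{6}$$
All their other income is paid by the adversary.

**A deviation.** Let $V_i$ be the set of transactions of $M$ with home $i$ and margin at least $w$. Call lane $i$ *exposed* if $V_i\cap X_0\ne\emptyset$ and $|V_i\setminus P_i|\le q$.

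Suppose $j$ ignores its message, lists $A_j$, and sketches each $V_i$ with fresh coins. It earns $t(A_j)$ from its lane. If some lane $i\ne j$ is exposed, then by Lemma 6, $j$ reports a transaction of $V_i\cap X_0$ with probability at least $1-\delta$. The deviation changes neither $P_i$ nor the other audits of lane $i$. So $j$ is the only reporter of that transaction and earns at least $\gamma w$ more. Bribes are non-negative, and so stability implies that the expected utility of $j$ is at least
$$t(A_j)+(1-\delta)\gamma w\Pr[\text{some lane }i\ne j\text{ is exposed}].$$

**The cost.** Sum this bound over $j$ and subtract the expectation of (6). The cost is at least the expectation of the non-negative quantity
$$(1-\gamma)w(X)+\gamma\,w(X_0)+(1-\delta)\gamma(n-1)w\cdot\mathbf 1[\text{some lane is exposed}].\tag{7}$$
Suppose a transaction of some $V_i$ is missing from the block. If lane $i$ is exposed, the last two terms of (7) sum to at least $(1-\delta)\gamma nw$. Otherwise $|V_i\setminus P_i|>q$, and the first term is at least $(1-\gamma)qw$. Finally, $\gamma n=(1-\gamma)q=nq/(n+q)$. ∎

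**Corollary 15.** Assume a shared mempool satisfying (A), the regime of Corollary 11, and $\ell/n^2\to\infty$. Audited lanes can be run with sub-blocks of at most $(1+o(1))\ell(L+n)$ bits so that censoring a transaction of margin $w$ with probability $s$ costs at least $(1-o(1))\,snw$ under every stable bribery scheme.

*Proof.* Take $q=\lfloor\sqrt\ell\rfloor$, so that $q/n\to\infty$ and $nq/\ell\to0$. A sub-block has
$$\ell L+(n-1)\big(qL+(1+4\eta)\ell+O(q\Lambda^2/\eta^4)\big)$$
bits. Let $\eta\to0$ sufficiently slowly, and apply Theorem 14. ∎

With a burnt base fee $\beta$, a transaction with tip $t>\lambda$ thus has economic censorship resistance, in the sense of [1], at least $(1-o(1))\,sn(t-\lambda)/(t+\beta)$.

## 6 Comparing Plain and Coded Sub-Blocks

The table collects our bounds in the regime of Corollary 15, with $n=o(L)$. The second row concerns a shared mempool of $B$ transactions with equal tips $t$, with $\ell$ per home and $\lambda=0$. The target is secret and uniform, and must be censored with certainty.

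| | Plain lists | Coded sub-blocks |
|---|---|---|
| Throughput when censorship-proof | at most $(1+o(1))/n$ (Remark 4) | $1-o(1)$ (Corollary 11) |
| Cost of censorship with $(1+o(1))\ell L$ bits per sub-block | at most $(3+o(1))t$ for every per-transaction TFM (Theorem 13) | at least $(1-o(1))nt$ (Corollary 15) |

**Scale.** For 500-byte transactions and the 49 proposers considered in [1], the ratio $L/(L+n)$ is about $0.988$. This is only the leading term. Our lower-order terms are large, and we do not claim an improvement at the 200-transaction blocks simulated in [1].

**Scope.** The two coded entries come from different schemes built on the same sketch. We do not prove a bribery bound for Algorithm 1. Theorem 9 also gives no guarantee to a group whose lists do not fit, for example because its members were flooded with privately delivered transactions.

## 7 Conclusion

We allowed concurrent proposers to publish arbitrary strings and determined the bandwidth that censorship resistance then requires. Under the size conditions stated above, we found that:

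1. Including all transactions of every honest group whose lists fit costs $(1\pm o(1))(L+n)$ bits per transaction, compared with about $nL$ for plain lists.
2. This optimum is attainable in polynomial time, with private mempools and any number of Byzantine proposers who move simultaneously with the honest ones.
3. With plain lists and per-transaction fees, a secret target that is uniform among $\Omega(B)$ comparable transactions can be censored for $O(1)$ tips.
4. With a shared mempool and a reserve satisfying (A), coded audits make every stable bribery scheme pay a cost linear in $n$.

Three questions remain. The first is to obtain the guarantees of Theorems 9 and 14 in a single mechanism with private mempools, ideally with strategic users. The second is to keep the optimal rate and an efficient decoder when Byzantine proposers see the honest sub-blocks before moving. The third is to reduce the lower-order terms enough for the block sizes in use today.

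## References

1. A. Saraf, I. Kaklamanis, S. Wadhwa, F. Elsheimy. Price of censorship: Censorship resistance and throughput under rational concurrent proposers. AFT 2026. arXiv:2607.16995.
2. F. Elsheimy, I. Kaklamanis, S. Wadhwa, C. Papamanthou, F. Zhang. Censorship resistance vs throughput in multi-proposer BFT protocols. IACR ePrint 2026/126.
3. A. Ranchal-Pedrosa, B. Marsh, L. Kokoris-Kogias, A. Sonnino. Sedna: Sharding transactions in multiple concurrent proposer blockchains. arXiv:2512.17045.
4. P. Garimidi, J. Neu, M. Resnick. Multiple concurrent proposers: Why and how. arXiv:2509.23984.
5. E. Fox, M. Pai, M. Resnick. Censorship resistance in on-chain auctions. AFT 2023.
6. P. Garimidi, L. Heimbach, T. Roughgarden. Transaction fee mechanism design for leaderless blockchain protocols. arXiv:2505.17885.
7. J. Milionis, K. Babel. Bayesian analysis of inclusion transaction fee mechanisms with multiple concurrent proposers. arXiv:2610.26570.
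8. A.-P. Stouka, J. Ma, T. Thiery. Multiple proposer transaction fee mechanism design: Robust incentives against censorship and bribery. arXiv:2505.13751.
9. S. Wadhwa et al. AUCIL: An inclusion list design for rational parties. IACR ePrint, 2025.
10. D. Monderer, M. Tennenholtz. k-Implementation. *J. Artificial Intelligence Research*, 2004.
11. D. Slepian, J. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Information Theory*, 1973.
12. B. Bauwens, M. Zimand. Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time. arXiv:1911.04268.
13. O. Kosut, L. Tong. Distributed source coding in the presence of Byzantine sensors. arXiv:0710.4905.
14. H. Tyagi, S. Watanabe. Universal multiparty data exchange and secret key agreement. arXiv:1605.01033.
15. N. Milosavljevic, S. Pawar, S. El Rouayheb, M. Gastpar, K. Ramchandran. Optimal deterministic polynomial-time data exchange for omniscience. arXiv:1108.6046.
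16. Y. Minsky, A. Trachtenberg, R. Zippel. Set reconciliation with nearly optimal communication complexity. *IEEE Trans. Information Theory*, 2003.
17. Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM J. Computing*, 2008.
18. M. Mitzenmacher, R. Pagh. Simple multi-party set reconciliation. arXiv:1311.2037.
19. A. Boral, M. Mitzenmacher. Multi-party set reconciliation using characteristic polynomials. arXiv:1410.2645.
20. A. P. Ozisik et al. Graphene: Efficient interactive set reconciliation applied to blockchain propagation. SIGCOMM 2019.
21. G. Foschini. Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas. *Bell Labs Technical Journal*, 1996.
22. A. Yedla, H. Pfister, K. Narayanan. Universality for the noisy Slepian-Wolf problem via spatial coupling. ISIT 2011.
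23. S. Agrawal, M. Zadimoghaddam, V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. ICML 2018.
24. G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. *J. Political Economy*, 1986.
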